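# A Corrected Convergence Theorem for Continuous Contour Monte Carlo With a Short Proof

Claude

*Autonomous unpublished manuscript*

The main theorem of Liang (2007) asserts that continuous contour Monte Carlo (CCMC) recovers a marginal density at every grid point, almost surely. We show that the theorem is false as printed, even with exact independent sampling, so it cannot be proved at full strength. We then give a short proof of a corrected version, for a fixed lattice and a continuous density that is positive at the grid points. The original conditions on the gains and bandwidths are kept, with the bandwidths read as a prescribed sequence. One of three sampling conditions is added: independent draws with a kernel of bounded support, batches of zero weight being redrawn; independent draws with the normal kernel and batch sizes tending to infinity; or any sampler whose kernel estimates are consistent in conditional mean. The claimed limit then holds at interior grid points, and at all grid points after an explicit boundary correction. The proof follows the largest coordinate of the error. It needs no stochastic approximation theorem and no separate stability argument.

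**Key Words:** Kernel density estimation; Marginal density; Maximum principle; Stochastic approximation; Wang-Landau algorithm.

## 1. INTRODUCTION

Let $\mathbf x$ have a density $f$ known up to a constant, and suppose that the density $\xi$ of a low-dimensional summary $y=\lambda(\mathbf x)$ is wanted. Draws from $f$ say little about regions where $\xi$ is small. Algorithms descended from Wang and Landau (2001) therefore divide $f$ by a running estimate of $\xi$, and raise the estimate wherever the sampler spends too much time. CCMC (Liang 2007) stores this estimate on a lattice and updates it by kernel smoothing.

Convergence has been studied mostly for histogram algorithms. Liang (2006) treated exact sampling through the theory of Blum (1954). Liang, Liu, and Carroll (2007) allowed Markov chain sampling but confined the iterates to a compact set, as did Liang (2009) for smoothed histograms and Hult and Wu (2021) for a related method. Fort et al. (2015) removed the confinement for a linearized Wang-Landau algorithm, using a recurrence theorem, a Lyapunov function, and a general stochastic approximation theorem. Dai and Liu (2020) took a similar route for the logarithmic update.

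For CCMC itself, the only argument we know is that of Liang (2007, Theorem 1). It expands the kernel bias, replaces the mean of a ratio by the ratio of the means, and refers to Liang (2006) for the rest. The expansion is not uniform in the iterates, which are not shown to be bounded. The replacement is unjustified for batches of fixed size, and lattice refinement is not addressed. We show that the conclusion itself can fail, both with and without refinement.

This article proves the claimed limit, up to a boundary factor, on a fixed lattice and under any one of the sampling conditions (A)–(C) of Section 3. Two observations make the proof short. First, the errors sum to zero, so only the largest needs to be controlled. This gives boundedness and convergence at once. Second, conditioning on the offsets of independent draws from their nearest grid points fixes the random denominator of the update, so no expansion is needed.

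The first observation has precedents. Fort et al. (2015) followed the smallest weight to prove recurrence, Jacob and Ryder (2014) used barriers for differences of log-weights, and Dai and Liu (2020) used the zero-sum normalization. Reduction to a deterministic inequality such as (3.4) goes back to Derman and Sacks (1959), and maximum-norm arguments are familiar from Tsitsiklis (1994).

Section 2 recalls the algorithm and the claim. Section 3 proves the corrected theorem, Section 4 gives the counterexamples, and Section 5 describes the limits of the result.

## 2. A BRIEF REVIEW OF CONTINUOUS CONTOUR MONTE CARLO

Sampling is restricted to $\lambda(\mathbf x)\in\mathcal Y$, a closed rectangle with side lengths $R_1,R_2$. It is spanned by a lattice $Z$ of $N$ points with spacings $d_1,d_2$. Let $\theta_t(z)$ be the log-estimate at $z\in Z$, with $\theta_0=0$, and let $g_t$ be the bilinear interpolant of $e^{\theta_t}$. Under the working density, proportional to $f(\mathbf x)/g_t(\lambda(\mathbf x))$, the summary $y$ has density

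$$\Psi_t(y)=\frac{\xi(y)/g_t(y)}{\int_{\mathcal Y}\xi/g_t}.$$

The gains are positive and satisfy

$$\sum_t\delta_t=\infty,\qquad \sum_t\delta_t^2<\infty. \tag{2.1}$$

We allow prescribed batch sizes $M_t$, which are constant in Liang (2007). The bandwidths are

$$h_{ti}=\min\left\{\delta_t^\gamma,\ \frac{R_i}{2(1+\log_2M_t)}\right\},\qquad i=1,2,\quad \gamma\in(\tfrac12,1]. \tag{2.2}$$

Liang writes $R_i$ as the "range" of the $i$th coordinate. We read this as the side length, which fits his description of the bandwidths as positive and nonincreasing. Section 4 shows that reading it as the range of the current batch does not save the printed theorem.

The kernel $K$ is either the standard normal density or *compact*. By compact we mean a bounded density of bounded support that is even in each coordinate and bounded away from zero near the origin. The Epanechnikov and truncated normal kernels, both suggested by Liang, are compact. Put $K_t(y)=K(y_1/h_{t1},y_2/h_{t2})/(h_{t1}h_{t2})$. Finally, let $\pi'$ be a positive probability vector on $Z$. Liang takes $\pi'\propto\pi$, where $\pi$ is the desired sampling density.

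**CCMC algorithm**

(a) **(Sampling)** Obtain a batch $Y_1,\dots,Y_{M_t}$ from a sampler targeting $\Psi_t$.

(b) **(Estimate updating)** For $z\in Z$, compute

$$\zeta_t^u(z)=\frac1{M_t}\sum_kK_t(z-Y_k),\qquad \zeta_t(z)=\frac{\zeta^u_t(z)}{\sum_{w\in Z}\zeta^u_t(w)}, \tag{2.3}$$

and set

$$\theta_{t+1}=\theta_t+\delta_t(\zeta_t-\pi'). \tag{2.4}$$

(c) **(Lattice refinement)** If necessary, refine the lattice so that $d_i\le4h_{ti}$ for $i=1,2$.

With a compact kernel, the denominator in (2.3) can vanish. We then discard the batch and draw a fresh one, without advancing $t$. Write $E_t$ for expectation given the history before iteration $t$, and put $p_t=E_t\zeta_t$.

Theorem 1 of Liang (2007) states that, for $\pi'\propto\pi$, conditions (2.1) and (2.2) imply

$$\theta_t(z)\to \text{const}+\log\xi(z)-\log\pi(z)\quad\text{almost surely} \tag{2.5}$$

at every grid point. Its proof passes through the approximation

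$$p_t(z)-\frac{\Psi_t(z)}{\sum_{w\in Z}\Psi_t(w)}\to0. \tag{2.6}$$

## 3. CONVERGENCE ON A FIXED LATTICE

In this section Step (c) is omitted. Let $n(z)$ be the number of lattice cells containing $z$. It is 4 in the interior, 2 on an edge, and 1 at a corner.

**Theorem 1.** *Let the lattice be fixed, let $\xi$ be continuous on $\mathcal Y$ and positive on $Z$, and assume (2.1) and (2.2). Suppose that one of the following holds.*

*(A) Given the past, each batch consists of independent draws from $\Psi_t$. The kernel is compact, and batches of zero weight are redrawn. The batch sizes are arbitrary.*

*(B) Given the past, each batch consists of independent draws from $\Psi_t$. The kernel is normal, and $M_t\to\infty$ at any rate.*

*(C) The kernel is of either type and the sampler is arbitrary, but almost surely $E_t|\zeta^u_t(z)-\mu_t(z)|\to0$ for each $z\in Z$, where $\mu_t(z)=\int_{\mathcal Y} K_t(z-y)\Psi_t(y)\,dy$.*

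*Then there is a constant $c$ such that, almost surely,*

$$\theta_t(z)\to c+\log\frac{n(z)\xi(z)}{\pi'(z)},\qquad z\in Z. \tag{3.1}$$

*In particular, (2.5) holds at all interior grid points if $\pi'\propto\pi$, and at all grid points if $\pi'\propto n\pi$.*

**Proof:** Let $u_t(z)$ be the left side of (3.1) minus the right side, with $c$ chosen so that $\sum_zu_0(z)=0$. By (2.4), $\sum_zu_t(z)=0$ for all $t$. With $m_t=\max_zu_t(z)$, this gives

$$-(N-1)m_t\le u_t(z)\le m_t.$$

It is therefore enough to show that $\limsup m_t\le0$.

Fix $\varepsilon>0$. For a number $\eta>0$ to be chosen in Step 2, call $z$ *high* at time $t$ if

$$m_t\ge\varepsilon\quad\text{and}\quad u_t(z)\ge m_t-\eta. \tag{3.2}$$

Steps 2 and 3 show that, almost surely, for all large $t$,

$$p_t(z)\le\pi'(z)-\eta\quad\text{whenever } z\text{ is high}. \tag{3.3}$$

*Step 1: Inequality (3.3) implies the theorem.* The partial sums of $\sum_s\delta_s(\zeta_s-p_s)$ form an $L^2$-bounded martingale, so the series converges almost surely. Put

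$$v_t=u_t+\sum_{s\ge t}\delta_s(\zeta_s-p_s),\qquad V_t=\max_zv_t(z).$$

Then $v_t-u_t\to0$ and $v_{t+1}=v_t+\delta_t(p_t-\pi')$. Hence $\|v_{t+1}-u_t\|_\infty\le\min\{\varepsilon,\eta/2\}$ for large $t$. If also $V_{t+1}>2\varepsilon$, any point maximizing $v_{t+1}$ is high at time $t$. Applying (3.3) at that point gives, for all large $t$,

$$V_{t+1}\le\max\{2\varepsilon,\ V_t-\eta\delta_t\}. \tag{3.4}$$

Since $\sum\delta_t=\infty$, the sequence $V_t$ eventually falls to $2\varepsilon$ or below and stays there. Thus $\limsup m_t\le2\varepsilon$. Now let $\varepsilon$ run through $1,\frac12,\frac13,\dots$.

*Step 2: High points are undersampled.* For $y\in\mathcal Y$, let its *label* $\ell$ be the nearest grid point, and let its *offset* be $\omega=(|y_1-\ell_1|,|y_2-\ell_2|)$. Apart from a null set of offsets, exactly $n(w)$ points have label $w$ and a given offset. Let $Q_t(z\mid\omega)$ be the conditional probability, under $\Psi_t$, of label $z$ given offset $\omega$. We find constants $\eta>0$ and $0<\rho<\frac12\min\{d_1,d_2\}$ such that

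$$Q_t(z\mid\omega)\le\pi'(z)-2\eta\quad\text{whenever $z$ is high and }|\omega|\le\rho. \tag{3.5}$$

Put $r(w)=e^{u_t(w)-m_t}\le1$ and $G=e^{-c-m_t}g_t$. The function $G$ interpolates the values $r(w)n(w)\xi(w)/\pi'(w)$, so it is bounded and Lipschitz *uniformly in $\theta_t$*. Given $\alpha\in(0,\frac12)$, we can therefore choose $\rho$, independent of $\theta_t$, so that

$$\left|\frac{\pi'(w)G(y)}{n(w)\xi(y)}-r(w)\right|\le\alpha\qquad\text{for }w\in Z,\ y\in\mathcal Y,\ |y-w|\le\rho.$$

We take $\rho$ small enough that $\xi\ge\xi_0>0$ at all these points $y$.

Fix $|\omega|\le\rho$, and let $S(w)$ be the sum of $\xi/G$ over the $n(w)$ points with label $w$ and offset $\omega$. Then $Q_t(z\mid\omega)=S(z)/\sum_wS(w)$. If $z$ is high and $\eta\le\alpha$, then $r(z)\ge1-\alpha$, so

$$S(z)\le\frac{\pi'(z)}{1-2\alpha},\qquad S(w)\ge\frac{\pi'(w)}{r(w)+\alpha}\quad\text{for all }w. \tag{3.6}$$

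Some $w$ has $u_t(w)\le0$, and hence $r(w)\le e^{-\varepsilon}$. With $\pi_*=\min\pi'$, it follows that

$$\frac{Q_t(z\mid\omega)}{\pi'(z)}\le q:=\frac1{1-2\alpha}\left(\frac{1-\pi_*}{1+\alpha}+\frac{\pi_*}{e^{-\varepsilon}+\alpha}\right)^{-1}.$$

As $\alpha\to0$, $q$ tends to $1/(1-\pi_*+\pi_*e^\varepsilon)<1$. Fix $\alpha$ with $q<1$, and take $\eta=\min\{\alpha,\pi_*(1-q)/2\}$. This proves (3.5).

*Step 3: Inequality (3.5) implies (3.3).* Let $\ell_k$ and $\omega_k$ be the label and offset of $Y_k$.

*Case (A).* For large $t$, $K_t$ vanishes outside the disc of radius $\rho$, so

$$\zeta_t(z)=\frac{\sum_kK_t(\omega_k)I(\ell_k=z)}{\sum_kK_t(\omega_k)}.$$

The offsets determine the denominator, and hence whether the batch is kept. By independence,

$$E_t[\zeta_t(z)\mid\omega_1,\dots,\omega_{M_t}]=\frac{\sum_kK_t(\omega_k)Q_t(z\mid\omega_k)}{\sum_kK_t(\omega_k)}. \tag{3.7}$$

At a high point, this is at most $\pi'(z)-2\eta$ by (3.5). The proof under (A) is complete.

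The other two cases need a lower bound on the mass near the lattice. There is a constant $a>0$, independent of $\theta_t$, such that

$$\int_{\{y:\,|\omega|\le\sigma\}}\Psi_t\ge a\sigma^2,\qquad 0<\sigma\le\rho. \tag{3.8}$$

To see this, cut each cell into four equal rectangles, of diagonal $D$. Shrink each one toward its grid point by the factor $\sigma/D$. Moving a point in this way multiplies each bilinear weight, and hence $g_t$, by at most 4. The shrunken rectangles therefore carry at least the fraction $\sigma^2/(4D^2)$ of $\int_{\mathcal Y}1/g_t$. This gives (3.8) with $a=\xi_0/(4D^2\max\xi)$.

Below, put $h=\max_ih_{ti}$. By (2.2), $h\to0$ and $\min_ih_{ti}\ge\beta h$, where $\beta=\min_iR_i/\max_iR_i$.

*Case (B).* Take $\sigma=\beta\rho/2$. By (3.8) and Chebyshev's inequality, at least $a\sigma^2M_t/2$ draws have $|\omega_k|\le\sigma$, except with conditional probability at most $4/(a\sigma^2M_t)\to0$. This event depends only on the offsets. When it occurs, delete from (2.3) all terms $K_t(w-Y_k)$ with $|w-Y_k|>\rho$. The ratio of deleted to retained weight is at most

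$$\frac{2N}{a\sigma^2}\exp\left(-\frac{\rho^2}{2h^2}+\frac{\rho^2}{8h^2}\right)\to0.$$

This ratio bounds the change in $\zeta_t(z)$, and (3.7) applies to the retained terms. Hence $p_t(z)\le\pi'(z)-2\eta+o(1)$ at high points.

*Case (C).* Put $\bar\mu_t=\sum_w\mu_t(w)$, which is at least the mean of $K_t(\omega)$ under $\Psi_t$. Suppose $K\ge k_0>0$ on the disc of radius $s$. Then (3.8), with $\sigma=s\beta h$, gives $\bar\mu_t\ge k_0as^2\beta^2$ for large $t$. Therefore

$$\left|p_t(z)-\frac{\mu_t(z)}{\bar\mu_t}\right|\le\frac2{\bar\mu_t}\sum_wE_t|\zeta_t^u(w)-\mu_t(w)|\to0.$$

At a high point, conditioning on the offset and using (3.5) gives

$$\mu_t(z)\le(\pi'(z)-2\eta)\bar\mu_t+\sup_{|y|>\rho}K_t(y).$$

The supremum tends to zero, and (3.3) follows. □

Three remarks relate the theorem to the original argument.

- *The original reduction.* On a fixed lattice with $\xi$ positive on $Z$ and $\pi'\propto\pi$, almost sure validity of (2.6) implies (2.5) at every grid point, for any sampler, kernel, and bandwidth. Indeed, define $u_t$ with $n\equiv1$. Then $\Psi_t(w)$ is proportional to $S(w):=\pi'(w)/r(w)$, which satisfies (3.6). The end of Step 2 gives (3.3), and Step 1 applies. This proves the implication that Liang (2007) leaves to Liang (2006).

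- *Markov chain samplers.* Suppose that the batch average of every bounded $\phi$ estimates $\int\phi\Psi_t$ with conditional mean squared error at most $\tau_t\|\phi\|_\infty^2/M_t$. Taking $\phi=K_t(z-\cdot)$ shows that (C) holds if $\tau_t/(M_th_{t1}^2h_{t2}^2)\to0$.

- *The boundary.* The factor $n(z)$ is the familiar loss of kernel mass at a boundary (Jones 1993). Liang (2007) notes this bias in his implementation, but it is absent from (2.5).

## 4. ILLUSTRATIVE COUNTEREXAMPLES

In this section $\mathcal Y=[0,1]^2$, both $\pi$ and $\pi'$ are uniform, and $M_t=M$. Any density $\xi$ on $\mathcal Y$ is a marginal of $f(\mathbf x)=\xi(x_1,x_2)$ on the unit cube.

### 4.1 Refinement Freezes the Estimate

Run the full algorithm with the normal kernel, each draw having conditional law $\Psi_t$. Use Liang's gains $\delta_t=\delta_0\kappa/\max\{\kappa,t\}$, with any $\delta_0,\kappa>0$. Step (c) subdivides cells and gives new grid points their interpolated values, so that it leaves $g_t$ unchanged. Let the initial lattice contain $z^\circ=(\frac12,\frac12)$ and $z=(\frac14,\frac12)$, and take

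$$\xi(y)=\frac{|y-z^\circ|^2+b}{1/6+b}\le3,\qquad b>0.$$

The constants $B$ and $C$ below do not depend on $b$ or $t$.

By Step (c), the spacings at iteration $t$ are at most $C\delta_t^\gamma$. The cell area $A_t$ therefore satisfies $\sum_t\delta_tA_t\le B<\infty$. Also $\pi'\le A_t$. Since $g_{t+1}(y)/g_t(y)$ is a weighted average of the corresponding ratios at the four corners $w$ of the cell containing $y$,

$$-\delta_tA_t\le\log\frac{g_{t+1}(y)}{g_t(y)}\le\delta_t\sum_{\text{corners }w}\zeta_t(w).$$

The right side has integral at most $4\delta_tA_t$. Hence $g_t\ge e^{-B}$ and $\int(\log g_t)^+\le4B$. Jensen's inequality gives $\int\xi/g_t\ge e^{-12B}$, so $\Psi_t\le3e^{13B}$. In particular, $E_t\zeta^u_t(z)\le3e^{13B}$.

The bandwidths are comparable to $\delta_t^\gamma$, and every draw lies within $C\delta_t^\gamma$ of a grid point. The denominator in (2.3) is thus at least $\delta_t^{-2\gamma}/C$, and

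$$E\sum_t\delta_t\zeta_t(z)\le C\sum_t\delta_t^{1+2\gamma}=:C'<\infty. \tag{4.1}$$

The difference $\theta_t(z)-\theta_t(z^\circ)$ never exceeds $\sum_s\delta_s\zeta_s(z)$. Yet (2.5) requires it to converge to $\log(1+1/(16b))$. By Markov's inequality, this has probability at most $C'/\log(1+1/(16b))$, which tends to zero with $b$. So (2.5) fails at interior points for a smooth positive density.

The mechanism resembles the error saturation of the Wang-Landau algorithm (Belardinelli and Pereyra 2007): the effective gains at a fixed point are summable.

### 4.2 A Fixed Lattice Is Not Enough

Omit Step (c), and let $Z$ consist of the four corners. Then $n\equiv1$, so (2.5) and (3.1) agree. Let $L$ be the pair of left corners, and let $p_t(L)=\sum_{z\in L}p_t(z)$. Up to a convergent martingale,

$$\sum_{z\in L}\theta_t(z)=\sum_{s<t}\delta_s\left(p_s(L)-\tfrac12\right).$$

Thus, outside a null set, $\theta_t$ cannot converge if $p_t(L)$ has a limit other than $\frac12$. In both examples below $\xi=1$ on $Z$, so convergence as in (2.5) would force $\Psi_t\to\xi$ uniformly.

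*The normal kernel with fixed $M$.* Use independent draws and $\xi(y)=1+\varphi(y_1)$, where $\varphi(s)=s(1-s)(1-2s)$. Suppose that $\Psi_t\to\xi$ uniformly. The law of a batch then tends in total variation to that of $M$ independent draws from $\xi$. For such draws, as the bandwidth shrinks, $\zeta_t$ tends to the point mass at the label of the draw with the shortest offset $\omega^*$. Given the offsets, this label lies in $L$ with probability $(1+\varphi(\omega_1^*))/2$. Since $\varphi>0$ on $(0,\frac12)$,

$$p_t(L)\to\tfrac12+\tfrac12E\varphi(\omega^*_1)>\tfrac12.$$

The convergence in (2.5) therefore has probability zero, and the condition $M_t\to\infty$ cannot be dropped from (B).

*Dependent draws.* Take $\xi\equiv1$, $M=2$, and a compact kernel. Draw $Y_1$ and $Y'$ independently from $\Psi_t$. Set $Y_2=Y_1$ if both lie in the left half of the square, and $Y_2=Y'$ otherwise. This is one step of a reversible chain started in its stationary law $\Psi_t$.

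Let $a_t\to0$ be the area of the set of points giving positive weight to $L$. If $\Psi_t\to1$ uniformly, a batch gives weight to the left corners with probability $(\frac32+o(1))a_t$, to the right corners with probability $(2+o(1))a_t$, and to both with probability $O(a_t^2)$. Hence $p_t(L)\to\frac37$. Independence therefore cannot be dropped from (A).

*Bandwidths based on the sample range.* Suppose that $R_i$ in (2.2) is replaced by the range of the batch, with $M\ge3$ independent draws. While $\Psi_t$ is bounded, the two rules differ with conditional probability $O(\delta_t^{2\gamma})$. Indeed, for large $t$, three draws would have to agree in one coordinate to within $C\delta_t^\gamma$. The bound on $\Psi_t$ in Section 4.1 used only $d_i\le C\delta_t^\gamma$, which holds under either rule. So (4.1) and the first example of this subsection remain valid.

## 5. DISCUSSION

Theorem 1 is weaker than the printed claim, as Section 4 shows any correct statement must be. Its proof needs only continuity of $\xi$, where the original expansion needs second derivatives. Under (A), the only limit theorem it uses is the almost sure convergence of $L^2$-bounded martingales. No stability argument is required because $e^{-m_t}g_t$ is uniformly Lipschitz, however large the errors become.

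The corrections have a cost. Under (A), the probability of keeping a batch is eventually $O(M_th_{t1}h_{t2})$, so iterations with a fixed batch size become expensive. The theorem does not cover bandwidths computed from the current batch, or a fixed number of Metropolis-Hastings moves per iteration. For the histogram algorithm, Fort et al. (2015) do handle one move per iteration, and our proof does not replace that part of their work. We have not determined whether a slower refinement schedule would restore (2.5) on a growing lattice.
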